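\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Strong Invariance Theorem\\ for Tail Empirical Copula Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bouzebda and Zari gave an almost sure bound, with explicit constants, for the
remainder in the linearization of the empirical copula process on $[0,k_n/n]^2$, when the
margins are independent and $k_n/n\to\gamma\in(0,1]$. We prove their theorem, with smaller
constants, from a hypergeometric tail bound and the Chung--Smirnov law of the iterated
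logarithm. The proof needs no quantile process, no Bahadur--Kiefer theorem and no theorem on
oscillation moduli. A variant of the argument covers their extension to dependent margins.\\
\noindent{\small{\bf AMS Subject Classifications}: Primary 60F15; secondary 60F17, 62G20, 62G30.}\\
\noindent{\small{\bf Keywords}: Empirical copula processes; Strong invariance principles;
Random permutations; Hypergeometric distribution.}
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent random vectors with common distribution
function $\mathbb{F}$ and continuous margins $G$ and $H$. The copula $\mathbb{C}$ of
$\mathbb{F}$ is the distribution function of $(U_i,V_i):=(G(X_i),H(Y_i))$; see
\cite{Sklar1959}. Write $\mathbb{F}_n$, $G_n$ and $H_n$ for the joint and marginal empirical
distribution functions of the first $n$ observations, put $G_n^{-1}(u):=\inf\{x:G_n(x)\ge u\}$,
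and define $H_n^{-1}$ likewise. The empirical copula and the empirical copula process are, for
$0\le u,v\le1$,
\[
\mathbb{C}_n(u,v):=\mathbb{F}_n(G_n^{-1}(u),H_n^{-1}(v)),\qquad
\mathbb{G}_n(u,v):=n^{1/2}\{\mathbb{C}_n(u,v)-\mathbb{C}(u,v)\}.
\]

For smooth $\mathbb{C}$, \cite{Stute1984} found that $\mathbb{G}_n$ is a linear transform of the
empirical process of the $(U_i,V_i)$, up to an almost sure error of order
$n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. \citet[Proposition 4.2]{Segers2012}, building on
work of Tsukahara, proved this under weaker assumptions. His proof combines Kiefer's theorem on
the Bahadur remainder, an exponential inequality for the multivariate oscillation modulus, and
laws of the iterated logarithm. \cite{BP2024} gave a non-asymptotic version, with the factor
$(\log n)^{3/4}$ in fixed dimension. For independent margins, \cite{DPY2006} approximated
$\mathbb{G}_n$ by tied-down Brownian bridges at Stute's rate; see \cite{Deheuvels2009} for the
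multivariate theory.

\cite{BZ2011} localized this approximation to the squares $[0,k_n/n]^2$, with explicit
constants. Their proof rests on three strong limit theorems: a law of the iterated logarithm
for the tail quantile process and a local Bahadur--Kiefer theorem \citep{EM1988a,EM1988b}, and
the exact behavior of the bivariate oscillation modulus \citep{ER1987}. The purpose of this note
is to prove their main theorem without any of the three. We assume throughout that
\begin{description}
\item[\rm(H)] $0<k_n\le n$ and $k_n/n\to\gamma\in(0,1]$ as $n\to\infty$.
\end{description}
This is the range of $\gamma$ in their theorem. Their monotonicity conditions on $k_n$ and
$k_n/n$ will not be needed. For a function $f$ on $[0,1]^2$ we set
\[
f^*(u,v):=f\Big(u\frac{k_n}{n},v\frac{k_n}{n}\Big),\qquad 0\le u,v\le1,
\]
so that $\mathbb{G}_n^*$ is the tail empirical copula process. We write $\|\cdot\|$ for the
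supremum norm on $[0,1]$ or $[0,1]^2$, and $\log_2n:=\log\log n$ for $n\ge3$.

The idea is to work with ranks. Up to negligible terms, $\mathbb{G}_n$ and its linearization are
the same function of the rank permutation, evaluated at two nearby lattice points. Their
difference is a horizontal plus a vertical increment of that function. Each fixed increment is
a centered hypergeometric variable, and a union bound controls all of them.

The ingredients have been used before. The function in question is the discrepancy process of
\cite{Chapuy2007}. Identity (\ref{id2}) below is the subordination identity that
\citet[Proposition 4.1 and (4.5)]{BDR2013} use to prove weak convergence. Bounding a remainder
by an exponential inequality on a grid and the Borel--Cantelli lemma is the method of
\cite{Bahadur1966}, and \cite{Cooper2004} bounds the discrepancy of a random permutation by a
union bound over intervals. What we add is that these tools suffice for the theorem, constants
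included.

Notation is fixed in \S\ref{notation}. The main theorem is stated and proved in \S\ref{main},
where the Gaussian approximation is also deduced. In \S\ref{general}, which is not needed for
the main theorem, we treat dependent margins.

\section{The empirical copula process on the squares $[0,k_n/n]^2$}

\subsection{Empirical and Gaussian processes}\label{notation}

For $0\le u,v\le 1$, let
\[
\mathbb{T}_n(u,v):=\frac1n\sum_{i=1}^n\ind\{U_i\le u,V_i\le v\},\qquad
\mathbb{U}_n(u):=\mathbb{T}_n(u,1),\qquad \mathbb{V}_n(v):=\mathbb{T}_n(1,v),
\]
\[
\alpha_n:=n^{1/2}(\mathbb{T}_n-\mathbb{C}),\qquad
\alpha_{n;\mathbb{U}}(u):=\alpha_n(u,1),\qquad \alpha_{n;\mathbb{V}}(v):=\alpha_n(1,v).
\]
Until \S\ref{general} the margins are independent, that is, $\mathbb{C}(u,v)=uv$. The
linearization of $\mathbb{G}_n$ is then
\begin{equation}\label{lin}
\begin{split}
\alpha_{n;0}(u,v)&:=\alpha_n(u,v)-u\,\alpha_{n;\mathbb{V}}(v)-v\,\alpha_{n;\mathbb{U}}(u)\\
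&\phantom{:}=n^{1/2}\{\mathbb{T}_n(u,v)-u\mathbb{V}_n(v)-v\mathbb{U}_n(u)+uv\}.
\end{split}
\end{equation}
A bivariate Brownian bridge $\mathbf{B}$ is a continuous centered Gaussian process on $[0,1]^2$
with covariance $(u\wedge u')(v\wedge v')-uu'vv'$. The operation in (\ref{lin}) turns it into
the tied-down bridge
\begin{equation}\label{tied}
\mathbb{B}(u,v):=\mathbf{B}(u,v)-u\mathbf{B}(1,v)-v\mathbf{B}(u,1).
\end{equation}
The results are expressed in terms of
\[
b_n:=n^{-1/2}k_n^{1/4}(\log_2n)^{1/4}(\log n)^{1/2},\qquad
\sigma:=\max_{0\le p\le\gamma}\{p(1-p)\}^{1/2}>0,
\]
and of the constant of Bouzebda and Zari,
\[
K(\gamma):=
\begin{cases}
[3\times2^{-1/4}+\gamma2^{5/4}](1-\gamma)^{1/4}&\text{if }0<\gamma\le1/2,\\[2pt]
[3\times2^{-3/4}+\gamma2^{3/4}]\,\gamma^{-1/4}&\text{if }1/2<\gamma\le1.
\end{cases}
\]
Since $\sigma^2$ equals $\gamma(1-\gamma)$ in the first case and $1/4$ in the second, in both
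cases
\begin{equation}\label{K}
K(\gamma)=(3+2^{3/2}\gamma)\,\sigma^{1/2}(2\gamma)^{-1/4}.
\end{equation}

\subsection{Asymptotics under independence}\label{main}

We use two facts. The first is the upper half of the Chung--Smirnov law; see \cite{Chung1949}
or \citet[p.~504]{SW1986}. It concerns one margin at a time, and it is the only limit theorem
that the proof quotes.

\medskip\noindent{\bf Fact 1.} Almost surely,
$\limsup_{n\to\infty}(\log_2n)^{-1/2}\|\alpha_{n;\mathbb{U}}\|\le2^{-1/2}$, and the same holds
for $\alpha_{n;\mathbb{V}}$.

\medskip
The second says that the usual binomial tail bound holds for hypergeometric variables
\citep{Hoeffding1963}. We include the proof, which follows \cite{Chvatal1979}.

\medskip\noindent{\bf Fact 2.} Let $\pi$ be a uniform random permutation of $\{1,\ldots,n\}$.
For fixed $I,J\subset\{1,\ldots,n\}$, put $p:=|J|/n$ and $S:=\#\{l\in I:\pi(l)\in J\}$. Then,
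for all $t,x>0$,
\[
\mathbb{P}\big(\big|S-|I|p\big|\ge x\big)\le2\exp\{-tx+|I|\,p(1-p)(e^t-1-t)\}.
\]

\noindent{\it Proof.} For $A\subset I$ we have
$\mathbb{P}(\pi(A)\subset J)=\binom{|J|}{|A|}/\binom{n}{|A|}\le p^{|A|}$. Expanding the product
$e^{tS}=\prod_{l\in I}(1+(e^t-1)\ind\{\pi(l)\in J\})$ therefore gives
\[
\mathbb{E}e^{tS}\le(1+(e^t-1)p)^{|I|}=(\mathbb{E}e^{t\xi})^{|I|},
\]
where $\xi$ is Bernoulli with mean $p$. As $\mathbb{E}(\xi-p)^r\le p(1-p)$ for all $r\ge2$, the
exponential series gives $\mathbb{E}e^{t(\xi-p)}\le1+p(1-p)(e^t-1-t)$. Markov's inequality and
$1+z\le e^z$ now bound the upper tail. For the lower tail, replace $J$ by its complement, which
changes the sign of $S-|I|p$ and preserves $p(1-p)$. \hfill$\Box$

\medskip
The following theorem contains both parts of Theorem 2.1 of \cite{BZ2011}, which is the bound
by $K(\gamma)$.

\begin{theorem}\label{thm}
Assume {\rm(H)} and $\mathbb{C}(u,v)=uv$. Then, almost surely,
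\begin{equation}\label{result}
\limsup_{n\to\infty}\,b_n^{-1}\|\mathbb{G}_n^*-\alpha_{n;0}^*\|
\le\sqrt{28}\,\sigma\,(2\gamma)^{-1/4}<K(\gamma).
\end{equation}
\end{theorem}

\subsubsection*{Proof.}
Fix $\rho>1$ and set
\[
m_n:=\rho\,(\tfrac12n\log_2n)^{1/2},\qquad
x_n:=\rho\,\sigma\,(7m_n\log n)^{1/2},\qquad
\ell_n:=n\wedge(k_n+m_n).
\]

\noindent{\it Step 1: the remainder is an increment.} Almost surely there are no ties, and the
$(U_i,V_i)$ have the same ranks as the $(X_i,Y_i)$. Among the first $n$ observations, let
$\pi_n(l)$ be the $Y$-rank of the one whose $X$-rank is $l$. By independence of the margins,
$\pi_n$ is a uniform random permutation. For integers $0\le i,j\le n$, put
\[
N_n(i,j):=\#\{1\le l\le i:\pi_n(l)\le j\},\qquad D_n(i,j):=N_n(i,j)-ij/n.
\]
Given $0\le u,v\le k_n/n$, let
\[
i:=\lceil nu\rceil,\qquad j:=\lceil nv\rceil,\qquad
i':=n\mathbb{U}_n(u),\qquad j':=n\mathbb{V}_n(v).
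\]
By definition, $n\mathbb{C}_n(u,v)=N_n(i,j)$ and $n\mathbb{T}_n(u,v)=N_n(i',j')$. Hence, using
(\ref{lin}),
\begin{align}
n^{1/2}\mathbb{G}_n(u,v)&=D_n(i,j)+(ij/n-nuv),\label{id1}\\
n^{1/2}\alpha_{n;0}(u,v)&=D_n(i',j')+\alpha_{n;\mathbb{U}}(u)\,\alpha_{n;\mathbb{V}}(v).\label{id2}
\end{align}
The last term of (\ref{id1}) lies in $[0,2]$. Also
$|i-i'|\le1+n^{1/2}\|\alpha_{n;\mathbb{U}}\|$, and similarly for $|j-j'|$. So Fact 1 shows that,
almost surely, for all large $n$ and all $0\le u,v\le k_n/n$,
\begin{equation}\label{close}
|i-i'|\le m_n,\qquad|j-j'|\le m_n,\qquad i,j,i',j'\le\ell_n,
\end{equation}
and
\begin{equation}\label{split}
\begin{split}
n^{1/2}|\mathbb{G}_n(u,v)-\alpha_{n;0}(u,v)|
&\le|D_n(i,j)-D_n(i',j)|\\
&\quad+|D_n(i',j)-D_n(i',j')|+2+\log_2n.
\end{split}
\end{equation}

\noindent{\it Step 2: all short increments are small.} Fix non-random integers
$a,a',c\in[0,\ell_n]$ with $0<a'-a\le m_n$. Then $D_n(a',c)-D_n(a,c)$ is the variable $S-|I|p$
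of Fact 2, for $I=\{a+1,\ldots,a'\}$ and $J=\{1,\ldots,c\}$. Here $|I|\le m_n$, and
$p(1-p)\le\sigma^2+o(1)$ because $p\le\ell_n/n\to\gamma$. Take $t=x_n/(\sigma^2m_n)$. This tends
to $0$, so $e^t-1-t\sim t^2/2$ and, uniformly in $(a,a',c)$,
\[
\mathbb{P}\big(|D_n(a',c)-D_n(a,c)|\ge x_n\big)
\le2\exp\Big\{-(1+o(1))\frac{x_n^2}{2\sigma^2m_n}\Big\}=n^{-7\rho^2/2+o(1)}.
\]
The same bound holds for $D_n(c,a')-D_n(c,a)$, since $\pi_n^{-1}$ is also uniform. There are at
most $(n+1)^2m_n=n^{5/2+o(1)}$ triples $(a,a',c)$, and $5/2-7\rho^2/2<-1$. By the
Borel--Cantelli lemma, almost surely, for all large $n$, all these increments are smaller than
$x_n$ in absolute value.

By (\ref{close}), this covers the two increments in (\ref{split}). Thus, almost surely, for all
large $n$,
\[
n^{1/2}\|\mathbb{G}_n^*-\alpha_{n;0}^*\|\le2x_n+2+\log_2n.
\]
Since $k_n\sim\gamma n$, the right side divided by $n^{1/2}b_n$ tends to
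$\rho^{3/2}\sqrt{28}\,\sigma(2\gamma)^{-1/4}$. Letting $\rho\downarrow1$ along a sequence gives
the first inequality in (\ref{result}).

\medskip\noindent{\it Step 3: the constants.} Put $g:=\gamma\wedge\frac12$, so that
$\sigma^2=g(1-g)$. By the inequality of arithmetic and geometric means,
\[
(3+2^{3/2}\gamma)^2\ge9+16g=9(1-g)+25g\ge30\sigma>28\sigma.
\]
By (\ref{K}), this is the second inequality in (\ref{result}). \hfill$\Box$

\begin{remark}\rm
The usual decomposition estimates separately the number of observations in a thin vertical
strip (the Bahadur--Kiefer term) and the number of those below height $v$ (the oscillation
term). In rank coordinates the first number is the width of the strip, so only the second
fluctuates. Its variance carries the factor $p(1-p)$, and this gain lets Fact 1 replace a local
law of the iterated logarithm. At $\gamma=1$ our constant is about $2.22$, against
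$K(1)\approx3.47$. As $\gamma\downarrow0$ it tends to $0$, while $K(\gamma)\to3\times2^{-1/4}$.
We do not claim that it is sharp.
\end{remark}

\begin{remark}\rm
For $\gamma\le1/2$, the proof in \cite{BZ2011} evaluates the oscillation modulus at
$h_n=(1+\epsilon)n^{-1}\{2(1-\gamma)k_n\log_2n\}^{1/2}$. For this choice,
\[
b_n^{-1}\{2h_n\log(1/h_n)\}^{1/2}\to(1+\epsilon)^{1/2}\,2^{1/4}(1-\gamma)^{1/4},
\]
whereas the limit is printed there with $2^{-1/4}$. That computation therefore yields
$3\times2^{1/4}$ in place of $3\times2^{-1/4}$. Theorem \ref{thm} shows that the bound is
nevertheless true as they state it.
\end{remark}

To pass to Gaussian processes we quote, as Bouzebda and Zari do, the coupling of
\cite{Tusnady1977} and \cite{CLB1998}.

\begin{theorem}\label{coupling}
If $\mathbb{C}(u,v)=uv$, the sequence $(U_i,V_i)$ can be defined on one probability space with
bivariate Brownian bridges $\mathbf{B}_n$ so that
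$\|\alpha_n-\mathbf{B}_n\|=O(n^{-1/2}(\log n)^2)$ almost surely.
\end{theorem}

Let $\mathbb{B}_n$ be obtained from $\mathbf{B}_n$ by (\ref{tied}). Then
$\|\alpha_{n;0}^*-\mathbb{B}_n^*\|\le3\|\alpha_n-\mathbf{B}_n\|=o(b_n)$ almost surely, and
Theorem \ref{thm} gives the strong invariance principle.

\begin{corollary}
Under {\rm(H)}, on the probability space of Theorem \ref{coupling}, almost surely,
\[
\limsup_{n\to\infty}\,b_n^{-1}\|\mathbb{G}_n^*-\mathbb{B}_n^*\|
\le\sqrt{28}\,\sigma\,(2\gamma)^{-1/4}<K(\gamma).
\]
\end{corollary}

\subsection{Dependent margins}\label{general}

Suppose now that $\mathbb{C}$ is twice continuously differentiable on $(0,1)^2$, with second
derivatives that extend continuously to $[0,1]^2$. Then $\mathbb{C}$ has a bounded density, and
its first derivatives $\partial_1\mathbb{C}$ and $\partial_2\mathbb{C}$ extend to Lipschitz
functions from $[0,1]^2$ to $[0,1]$. The linearization becomes
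\[
\widetilde\alpha_{n;0}(u,v):=\alpha_n(u,v)-\partial_1\mathbb{C}(u,v)\,\alpha_{n;\mathbb{U}}(u)
-\partial_2\mathbb{C}(u,v)\,\alpha_{n;\mathbb{V}}(v).
\]
The rank permutation is no longer uniform, but the remainder can still be handled by one union
bound. This takes a rounding step and two other classical facts, namely the law of the iterated
logarithm of \cite{Finkelstein1971} and Bernstein's inequality \citep[see][]{SW1986}.

\medskip\noindent{\bf Fact 3.} Almost surely, the sequence
$(2\log_2n)^{-1/2}\alpha_{n;\mathbb{U}}$ is relatively compact for $\|\cdot\|$, and its limit
points are the absolutely continuous $\varphi$ with $\varphi(0)=\varphi(1)=0$ and
$\int_0^1(\varphi')^2\le1$. The same holds for $\alpha_{n;\mathbb{V}}$.

\medskip\noindent{\bf Fact 4.} If $S$ is a sum of $n$ independent copies of $Z$, and
$|Z-\mathbb{E}Z|\le M$, then for $y>0$,
\[
\mathbb{P}(|S-\mathbb{E}S|\ge y)\le2\exp\{-y^2/(2n\operatorname{Var}Z+2My/3)\}.
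\]

The next result contains Theorem 2.4 of \cite{BZ2011}.

\begin{theorem}
Assume {\rm(H)} and the above smoothness of $\mathbb{C}$. Then, almost surely,
\[
\limsup_{n\to\infty}\,b_n^{-1}\|\mathbb{G}_n^*-\widetilde\alpha_{n;0}^{\,*}\|
\le2^{3/2}\sigma^{1/2}(2\gamma)^{-1/4}<K(\gamma).
\]
\end{theorem}

\subsubsection*{Proof.}
Fix $\rho>1$, and set $h_n:=\rho\sigma(2n^{-1}\log_2n)^{1/2}$ and $y_n:=2\rho(nh_n\log n)^{1/2}$.
For $u,v,s,t\in[0,1]$, put $p:=\partial_1\mathbb{C}(u,v)$, $q:=\partial_2\mathbb{C}(u,v)$ and
$S_n(u,v,s,t):=\sum_{i=1}^n(A_i+B_i)$, where
\begin{align*}
A_i&:=(\ind\{U_i\le s\}-\ind\{U_i\le u\})(\ind\{V_i\le t\}-p),\\
B_i&:=(\ind\{V_i\le t\}-\ind\{V_i\le v\})(\ind\{U_i\le u\}-q).
\end{align*}
Summing over $i$,
\[
n^{-1}S_n=\mathbb{T}_n(s,t)-\mathbb{T}_n(u,v)-p\{\mathbb{U}_n(s)-\mathbb{U}_n(u)\}
-q\{\mathbb{V}_n(t)-\mathbb{V}_n(v)\}.
\]
Let $\hat s:=\inf\{w\ge0:\mathbb{U}_n(w)\ge u\}$ and $\hat t:=\inf\{w\ge0:\mathbb{V}_n(w)\ge v\}$.
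Almost surely, $\mathbb{T}_n(\hat s,\hat t)=\mathbb{C}_n(u,v)$,
$n\mathbb{U}_n(\hat s)=\lceil nu\rceil$ and $n\mathbb{V}_n(\hat t)=\lceil nv\rceil$ for all
$u,v$. Hence
\begin{equation}\label{gen}
\big|n^{1/2}\{\mathbb{G}_n(u,v)-\widetilde\alpha_{n;0}(u,v)\}-S_n(u,v,\hat s,\hat t)\big|\le2.
\end{equation}

By the Cauchy--Schwarz inequality, each $\varphi$ in Fact 3 satisfies
$|\varphi(w)|=|\int_0^1(\ind_{[0,w]}-w)\varphi'|\le\{w(1-w)\}^{1/2}$. So almost surely, for
large $n$, we have $|\mathbb{U}_n(w)-w|<h_n$ for all $0\le w\le1\wedge(k_n/n+h_n)$, and likewise
for $\mathbb{V}_n$. Applying this at those of the points $u\pm h_n$ and $v\pm h_n$ that lie in
$[0,1]$ gives
\begin{equation}\label{genclose}
|\hat s-u|\vee|\hat t-v|\le h_n\qquad\text{for all }0\le u,v\le k_n/n.
\end{equation}

Now fix non-random multiples $u,v,s,t$ of $1/n$ in $[0,1]$ with $|s-u|\vee|t-v|\le h_n+1/n$.
There are $n^{3+o(1)}$ such quadruples, and the following estimates are uniform over them.
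The probability that $U_1$ lies between $u$ and $s$ and that $V_1\le t$ is
$|\mathbb{C}(s,t)-\mathbb{C}(u,t)|=p|s-u|+O(h_n^2)$. Therefore
\[
\mathbb{E}A_1=O(h_n^2),\qquad
\mathbb{E}A_1^2=p(1-p)|s-u|+O(h_n^2)\le(1+o(1))h_n/4.
\]
The same bounds hold for $B_1$. Also $\mathbb{E}|A_1B_1|=O(h_n^2)$, since $A_1B_1$ vanishes
outside a rectangle of area $O(h_n^2)$. Thus $\mathbb{E}S_n=O(\log_2n)$ and
$\operatorname{Var}(A_1+B_1)\le(1+o(1))h_n/2$. As $y_n=o(nh_n)$, Fact 4 with $M=4$ gives
\[
\mathbb{P}(|S_n-\mathbb{E}S_n|\ge y_n)\le n^{-4\rho^2+o(1)}.
\]
Since $3-4\rho^2<-1$, the Borel--Cantelli lemma shows that, almost surely,
$|S_n|\le y_n+O(\log_2n)$ at all these quadruples.

It remains to round. The probability that some interval $((l-1)/n,l/n]$ contains at least
$r:=\lceil\log n\rceil$ of $U_1,\ldots,U_n$ is at most $n\binom nr n^{-r}\le n/r!$, which is
summable. The same holds for the $V_i$. So almost surely, for large $n$, rounding the four
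arguments of $S_n$ up to multiples of $1/n$ alters the indicators in at most $4r$ summands. It
alters $p$ and $q$ by $O(1/n)$, and hence $S_n$ by $O(\log n)$. With (\ref{gen}) and
(\ref{genclose}), this gives, almost surely,
\[
n^{1/2}\|\mathbb{G}_n^*-\widetilde\alpha_{n;0}^{\,*}\|\le y_n+O(\log n).
\]
The right side divided by $n^{1/2}b_n$ tends to $\rho^{3/2}2^{3/2}\sigma^{1/2}(2\gamma)^{-1/4}$.
Let $\rho\downarrow1$ along a sequence. The comparison with $K(\gamma)$ follows from (\ref{K})
and $2^{3/2}<3$. \hfill$\Box$

\end{document}
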